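\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{paralist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\iprod}[2]{\left\langle #1,#2\right\rangle}

\title{A coupling proof of exponential convergence for the flow\\ behind particle gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Kuntz2023} train latent variable models by discretizing a gradient flow of the free energy. Their main theorem states that, for strongly log-concave models, the flow's parameter converges exponentially fast to the maximum likelihood estimate, and its distribution converges at the same rate, in $L^1$, to the corresponding posterior. We give a short proof by coupling. It requires no functional inequalities, no optimal transport theory, and no regularity of the flow's densities. It also removes the theorem's bounded-gradient hypothesis.
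\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

Consider a model $p_\theta(x,y)$ with parameters $\theta$, latent variables $x$, and observed data $y$. To fit it, we seek a maximizer $\theta_*$ of the \emph{marginal likelihood} $p_\theta(y):=\int p_\theta(x,y)dx$ and the \emph{posterior} $\pi_{\theta_*}$, where $\pi_\theta:=p_\theta(\cdot,y)/p_\theta(y)$. \citet{Neal1998} observed that this pair minimizes a free energy. With $\ell(\theta,x):=\log p_\theta(x,y)$, \citet{Kuntz2023} identified the following gradient flow of that energy:
\begin{equation}\label{eq:flow}
\dot\theta_t=\int\nabla_\theta\ell(\theta_t,x)q_t(dx),\qquad
\dot q_t=\Delta_xq_t-\nabla_x\cdot[q_t\nabla_x\ell(\theta_t,\cdot)].
\end{equation}
The second equation describes the law $q_t$ of the diffusion
\begin{equation}\label{eq:sde}
dX_t=\nabla_x\ell(\theta_t,X_t)dt+\sqrt2\,dW_t,
\end{equation}
where $W$ is a Brownian motion, and simulating copies of $X$ leads to their particle gradient descent algorithm. The main guarantee behind the algorithm is their Thrm.~3: if $\ell$ is $\lambda$-strongly concave and $\nabla_\theta\ell$ is bounded, then $\norm{\theta_t-\theta_*}$ and $\norm{q_t-\pi_{\theta_*}}_{L^1}$ are both $\mathcal{O}(e^{-\lambda t})$.

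We prove this from strong concavity alone, using two observations:
\begin{compactenum}
\item[(O1)] Two solutions driven by the same noise approach each other. Hence, $\theta_t$ converges. Running one of them slightly faster than the other shows that $\theta_t$'s speed decays too.
\item[(O2)] Over one unit of time, \eqref{eq:sde} turns closeness in mean into closeness in $L^1$. It also carries $\pi_{\theta_t}$ to $\pi_{\theta_{t+1}}$, up to an error proportional to the distance that the parameter travels.
\end{compactenum}
We state the theorem in Sec.~\ref{sec:main}, prove it in Sec.~\ref{sec:proof}, and discuss its limitations in Sec.~\ref{sec:discussion}.

\paragraph{Related literature and contributions.}
The original proof \citep[Apps.~B.2--3]{Kuntz2023} differentiates the free energy twice along the flow and controls the result with Bochner's formula. It then appeals to the logarithmic Sobolev and Csisz\'ar--Kullback--Pinsker inequalities, and it obtains $\theta_*$'s uniqueness from the Brascamp--Lieb inequality. The computation involves third derivatives of $\log q_t$, and its integrations by parts are assumed to be valid.

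The closest later work is that of \citet[Sec.~2]{Caprio2025}. They deduce an extended logarithmic Sobolev inequality from the free energy's geodesic convexity and combine it with a de Bruijn identity. For classical solutions, and with no gradient bound, they obtain the decay of $\mathrm{KL}(q_t\|\pi_{\theta_t})$ and convergence at rate $\lambda$ in the distance $\dist$ defined below. For $\theta_*$'s uniqueness, they refer to the original paper. Their results give a second route to the $L^1$ estimate once we add Pinsker's inequality and a Lipschitz bound for $\theta\mapsto\pi_\theta$, which the original paper derives from the gradient bound.

The devices that we use are known. \citet{Akyildiz2025} use contraction to study a finite-particle relative of~\eqref{eq:flow}, and \citet{Sharrock2026} prove contraction for a modified flow. Couplings of diffusions run at different speeds appear in \citet{Kuwada2015}. Bounding a solution's speed by comparing it with its time shifts and time dilations is classical in semigroup theory \citep{Brezis1973,Benilan1981}. The first half of (O2) is the reflection coupling of \citet{Lindvall1986}, and the second is a telescoping argument familiar from inhomogeneous Markov chains \citep{Isaacson1976}. Our contributions are:
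\begin{compactenum}
\item[(1)] We combine these devices into a complete proof that never uses the free energy. In place of the identities and functional inequalities listed above, it relies on It\^o's formula and the fact that a concave function lies below its tangent planes.
\item[(2)] We show that concavity already supplies the estimates for which the gradient bound was assumed (Lem.~\ref{lem:post}).
\end{compactenum}

\paragraph{Setting, notation, and assumptions.}
Parameters lie in $\R^{D_\theta}$, latent variables lie in $\R^{D_x}$, and $\ell$ is real-valued and twice continuously differentiable. We write $\norm{\cdot}$ for the Euclidean norm and $\norm{\cdot}_{L^1}$ for the total variation norm of a signed measure (the $L^1$ norm of its density, if it has one). We set
\[
\dist((\theta,q),(\theta',q'))^2:=\norm{\theta-\theta'}^2+\inf\{\E\norm{X-X'}^2:X\sim q,\ X'\sim q'\},
\]
and we use nothing about $\dist$ beyond this definition.

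A \emph{solution} is a pair $(\theta_t,q_t)_{t\geq0}$ in which $\theta_t$ is continuous and satisfies the integral form of the first equation in~\eqref{eq:flow}, $q_t$ is the law of $X_t$ in~\eqref{eq:sde}, and $q_0$ has a finite second moment. App.~\ref{app:scope} checks that this covers weak solutions of the PDE in~\eqref{eq:flow} and every initial condition that the original proof allows.

Besides basic stochastic calculus, we use two standard facts. First, an SDE whose coefficients are locally Lipschitz in space, locally uniformly in time, has a unique strong solution up to explosion. This solution is Markov, and its initial law determines its law. Second, if $\pi$ is a positive, twice continuously differentiable probability density and $\iprod{x}{\nabla\log\pi(x)}$ is bounded above, then $\pi$ is invariant for $dX_t=\nabla\log\pi(X_t)dt+\sqrt2\,dW_t$ \citep[Thrm.~2.1]{Roberts1996}.

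\section{EXPONENTIAL CONVERGENCE}\label{sec:main}

\begin{theorem}\label{thrm:main}
Let $\lambda>0$ and assume that $\nabla^2\ell\preceq-\lambda I_{D_\theta+D_x}$ everywhere. Then exactly one point $\theta_*$ maximizes $\theta\mapsto p_\theta(y)$, and each solution $(\theta_t,q_t)_{t\geq0}$ admits a finite constant $C'$ such that
\[
\norm{\theta_t-\theta_*}\leq C'e^{-\lambda t},\qquad\norm{q_t-\pi_{\theta_*}}_{L^1}\leq C'e^{-\lambda t},\qquad\forall t\geq0.
\]
\end{theorem}

This is \citet[Thrm.~3]{Kuntz2023} without the hypothesis that $\nabla_\theta\ell$ is bounded. Removing it matters. Strong concavity forces $\norm{\nabla_\theta\ell(\theta,x)-\nabla_\theta\ell(0,x)}\geq\lambda\norm{\theta}$, so the bound can hold only for $\theta$ in a bounded set. Even then, it excludes the first example in that paper:

\begin{example}
The toy hierarchical model has
\[
\ell(\theta,x)=-\frac12\sum_{i=1}^{D_x}\left[(x_i-\theta)^2+(y_i-x_i)^2\right]+\text{const}.
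\]
For every $\theta$, the gradient $\nabla_\theta\ell$ is unbounded in $x$. However, Thrm.~\ref{thrm:main} applies with $\lambda=(D_x+2-\sqrt{D_x^2+4})/2$. If $\nu_t$ denotes the expected average of $X_t$'s components, then $\dot\theta_t=D_x(\nu_t-\theta_t)$ and $\dot\nu_t=\theta_*+\theta_t-2\nu_t$. This linear system has $-\lambda$ as an eigenvalue, so the theorem's rate is attained.
\end{example}

\section{PROOF OF THEOREM~\ref{thrm:main}}\label{sec:proof}

\subsection{Consequences of concavity}

By Taylor's theorem, for all $z=(\theta,x)$ and $z'=(\theta',x')$,
\begin{equation}\label{eq:tangent}
\ell(z')\leq\ell(z)+\iprod{\nabla\ell(z)}{z'-z}-\frac\lambda2\norm{z'-z}^2.
\end{equation}
Setting $z=0$ shows that $\ell+\lambda\norm{\cdot}^2/4$ is bounded above. Subtracting a constant from $\ell$ does not affect the theorem, so we assume that
\begin{equation}\label{eq:gauss}
\ell(\theta,x)\leq-\frac\lambda4\left(\norm{\theta}^2+\norm{x}^2\right)\leq0.
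\end{equation}
Given a closed ball $B\subset\R^{D_\theta}$, let $M$ be the maximum of $|\ell|$ over the points within distance one of $B\times\{0\}$. In~\eqref{eq:tangent}, take $z'=(\theta,0)-u$, where $u$ is a unit vector with $\iprod{\nabla\ell(z)}{u}=\norm{\nabla\ell(z)}$. This gives
\begin{equation}\label{eq:key}
|\ell(\theta,x)|+\norm{\nabla\ell(\theta,x)}\leq M-\iprod{x}{\nabla_x\ell(\theta,x)}\qquad\forall\theta\in B,\enskip x\in\R^{D_x}.
\end{equation}

Suppose that $X$ solves~\eqref{eq:sde} along a piecewise continuous path $(\theta_t)_{t\leq T}$ in $B$, with $\E\norm{X_0}^2<\infty$. Apply It\^o's formula to $\norm{X_t}^2$ up to $X$'s exit from a ball, use~\eqref{eq:key}, and let the radius tend to infinity. We find that $X$ does not explode and, by Fatou's lemma, that
\begin{equation}\label{eq:moments}
\E\norm{X_T}^2+2\int_0^T\E\big[|\ell(\theta_t,X_t)|+\norm{\nabla\ell(\theta_t,X_t)}\big]dt\leq\E\norm{X_0}^2+2(M+D_x)T.
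\end{equation}
Inequality~\eqref{eq:key} also takes the place of the gradient bound:

\begin{lemma}\label{lem:post}
With $L:=2(M+D_x)$, we have $\norm{\pi_\theta-\pi_{\theta'}}_{L^1}\leq L\norm{\theta-\theta'}$ for all $\theta,\theta'$ in $B$. Moreover, the marginal likelihood has a maximizer and, for any maximizer $\theta_*$, the constant pair $(\theta_*,\pi_{\theta_*})$ is a solution.
\end{lemma}

\begin{proof}
Write $\rho_\theta:=p_\theta(\cdot,y)$. Multiplying~\eqref{eq:key} by $\rho_\theta$ gives $\norm{\nabla_\theta\rho_\theta}\leq(M+D_x)\rho_\theta-\nabla_x\cdot(x\rho_\theta)$. By the divergence theorem,
\begin{equation}\label{eq:tails}
\int_{\norm{x}>r}\norm{\nabla_\theta\rho_\theta}dx\leq(M+D_x)\int_{\norm{x}>r}\rho_\theta\,dx+r\int_{\norm{x}=r}\rho_\theta\,dS\qquad\forall\theta\in B,\enskip r\geq0.
\end{equation}
By~\eqref{eq:gauss}, the right-hand side vanishes as $r\to\infty$, uniformly in $\theta$. Because $\nabla_\theta\rho_\theta(x)$ is jointly continuous and $B$ is arbitrary, $\theta\mapsto\rho_\theta$ is therefore continuously differentiable as a map into $L^1$. In particular,
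\begin{equation}\label{eq:fisher}
\nabla_\theta p_\theta(y)=\int\nabla_\theta\rho_\theta\,dx=p_\theta(y)\int\nabla_\theta\ell(\theta,x)\pi_\theta(dx).
\end{equation}
The quotient rule and~\eqref{eq:tails} with $r=0$ now give $\int\norm{\nabla_\theta\pi_\theta}dx\leq2\int\norm{\nabla_\theta\rho_\theta}dx/p_\theta(y)\leq L$ on $B$, which proves the first claim.

The marginal likelihood is positive and continuous, and it vanishes at infinity by~\eqref{eq:gauss}. So, it has a maximizer. At any maximizer $\theta_*$, the last integral in~\eqref{eq:fisher} is zero. Finally, $\pi_{\theta_*}$ has a finite second moment by~\eqref{eq:gauss}, and it is invariant for~\eqref{eq:sde} with $\theta_t\equiv\theta_*$.
\end{proof}

\subsection{The coupling argument}

We first deduce the theorem from four estimates, and we then prove the estimates.

\begin{proof}[Proof of Theorem~\ref{thrm:main}]
The first two estimates make (O1) precise. Any two solutions satisfy
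\begin{equation}\label{eq:contract}
\dist((\theta_t,q_t),(\theta'_t,q'_t))\leq e^{-\lambda t}\,\dist((\theta_0,q_0),(\theta'_0,q'_0))\qquad\forall t\geq0,
\end{equation}
and each solution admits a finite constant $c$ such that
\begin{equation}\label{eq:speed}
\norm{\theta_{t+h}-\theta_t}\leq che^{-\lambda t}\qquad\forall t\geq1,\enskip h\geq0.
\end{equation}
By~\eqref{eq:contract}, any two constant solutions have the same parameter. Lem.~\ref{lem:post} then shows that there is exactly one maximizer $\theta_*$. Comparing $(\theta_t,q_t)$ with the constant solution, we obtain
\begin{equation}\label{eq:dconv}
\norm{\theta_t-\theta_*}\leq\dist((\theta_t,q_t),(\theta_*,\pi_{\theta_*}))\leq d_0e^{-\lambda t},\quad\text{where}\quad d_0:=\dist((\theta_0,q_0),(\theta_*,\pi_{\theta_*})).
\end{equation}

Let $B$ be the closed ball with centre $\theta_*$ and radius $d_0$, let $L$ be as in Lem.~\ref{lem:post}, and let $P_t$ be the transition kernel of~\eqref{eq:sde} from time $t$ to time $t+1$, so that $q_{t+1}=q_tP_t$. The other two estimates make (O2) precise:
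\begin{align}
\norm{\mu P_t-\nu P_t}_{L^1}&\leq\E\norm{X-X'}\qquad\text{whenever }X\sim\mu,\enskip X'\sim\nu,\label{eq:forget}\\
\norm{\pi_{\theta_t}P_t-\pi_{\theta_{t+1}}}_{L^1}&\leq Lce^{-\lambda t}\qquad\forall t\geq1.\label{eq:track}
\end{align}
For $t\geq1$, write
\[
q_{t+1}-\pi_{\theta_*}=(q_t-\pi_{\theta_*})P_t+(\pi_{\theta_*}-\pi_{\theta_t})P_t+(\pi_{\theta_t}P_t-\pi_{\theta_{t+1}})+(\pi_{\theta_{t+1}}-\pi_{\theta_*}).
\]
We bound the first term using (\ref{eq:dconv},\ref{eq:forget}) and the third using~\eqref{eq:track}. For the other two, we use Lem.~\ref{lem:post}, \eqref{eq:dconv}, and the fact that Markov kernels do not increase $\norm{\cdot}_{L^1}$. The result is
\[
\norm{q_{t+1}-\pi_{\theta_*}}_{L^1}\leq(d_0+2Ld_0+Lc)e^{-\lambda t}\qquad\forall t\geq1.
\]
Up to time $2$, the distance is trivially at most $2$. Hence, the theorem holds with $C':=e^{2\lambda}(2+d_0+2Ld_0+Lc)$.
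\end{proof}

\begin{proof}[Proof of (\ref{eq:contract},\ref{eq:speed})]
Take two solutions, a number $a\geq1$, and a coupling $(X_0,X_0')$ of $q_0$ and $q_0'$ independent of $W$. Let $X$ solve~\eqref{eq:sde}, and run the second solution $a$ times as fast with the same noise:
\[
dX'_t=a\nabla_x\ell(\theta'_{at},X'_t)dt+\sqrt{2a}\,dW_t.
\]
By Brownian scaling, $X_t'\sim q'_{at}$. Set $Z_t:=(\theta_t,X_t)$, $Z'_t:=(\theta'_{at},X'_t)$, and $f(t):=\E\norm{Z_t-Z'_t}^2$. Adding~\eqref{eq:tangent} to $a$ times its version with $z$ and $z'$ exchanged gives
\begin{equation}\label{eq:pair}
\iprod{\nabla\ell(z)-a\nabla\ell(z')}{z-z'}\leq-\lambda\norm{z-z'}^2+(a-1)[\ell(z')-\ell(z)].
\end{equation}
The parameters are deterministic, so the first equation in~\eqref{eq:flow} and It\^o's formula for $\norm{X_t-X_t'}^2$ show that $f$ is locally absolutely continuous and, for almost every $t$,
\begin{align}
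\dot f(t)&=2\,\E\iprod{\nabla\ell(Z_t)-a\nabla\ell(Z'_t)}{Z_t-Z'_t}+2D_x(\sqrt a-1)^2\nonumber\\
&\leq-2\lambda f(t)+2(a-1)\,\E[\ell(Z'_t)-\ell(Z_t)]+\frac{D_x}{2}(a-1)^2.\label{eq:twospeed}
\end{align}
(We may take expectations in It\^o's formula. The stochastic integral is a martingale by~\eqref{eq:moments}. The drift has an integrable upper bound by (\ref{eq:moments},\ref{eq:pair}), and so it is integrable because all the other terms are.)

With $a=1$, \eqref{eq:twospeed} gives $f(t)\leq e^{-2\lambda t}f(0)$. Taking the infimum over initial couplings proves~\eqref{eq:contract}.

For~\eqref{eq:speed}, let the two solutions be the same, with $X'_0=X_0$ and $a=1+h$. The function $G(s):=-\int_0^s\E\,\ell(Z_t)dt$ is finite by~\eqref{eq:moments}, and it is nonnegative and nondecreasing because $\ell\leq0$. Thus,
\[
\int_0^1\E[\ell(Z'_t)-\ell(Z_t)]dt=G(1)-\frac{G(a)}{a}\leq\Big(1-\frac1a\Big)G(1)\leq hG(1).
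\]
Integrating~\eqref{eq:twospeed} over $[0,1]$, we obtain
\[
\dist((\theta_1,q_1),(\theta_{1+h},q_{1+h}))^2\leq f(1)\leq h^2\,[2G(1)+D_x/2].
\]
Time shifts of solutions are solutions. Applying~\eqref{eq:contract} to the shifts by $1$ and $1+h$ yields~\eqref{eq:speed} with $c:=e^\lambda\sqrt{2G(1)+D_x/2}$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:forget}]
It suffices to treat point masses at $x\neq x'$ and integrate over the law of $(X,X')$. At time $t$, start two solutions $Y,Y'$ of~\eqref{eq:sde} from $x,x'$. Until their meeting time $\tau$, drive $Y$ by $dW_s$ and $Y'$ by its reflection $(I_{D_x}-2e_se_s^T)dW_s$, where $e_s:=(Y_s-Y'_s)/\norm{Y_s-Y'_s}$. After $\tau$, drive both by $dW_s$, so that they stay together. By L\'evy's characterization, the noise driving $Y'$ is a Brownian motion.

Before $\tau$, the noise in $Y-Y'$ is parallel to $Y-Y'$, so It\^o's formula has no second-order term:
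\[
d\norm{Y_s-Y'_s}=\iprod{e_s}{\nabla_x\ell(\theta_s,Y_s)-\nabla_x\ell(\theta_s,Y'_s)}ds+2\sqrt2\,d\beta_s,
\]
where $\beta$ is a one-dimensional Brownian motion with $\beta_t=0$. The drift is nonpositive by concavity. Hence, $\tau>t+1$ forces $\beta$ to stay above $-r$ on $[t,t+1]$, where $r:=\norm{x-x'}/(2\sqrt2)$. By the reflection principle,
\[
\norm{\delta_xP_t-\delta_{x'}P_t}_{L^1}\leq2\,\Prob(\tau>t+1)\leq2\,\Prob(|\beta_{t+1}|<r)\leq\frac{4r}{\sqrt{2\pi}}\leq\norm{x-x'}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:track}]
Let $t_k:=t+k/n$, and let $\theta^n$ be the step path equal to $\theta_{t_k}$ on $[t_k,t_{k+1})$. Denote by $K_k$ the transition kernel of~\eqref{eq:sde} along $\theta^n$ from time $t_k$ to time $t_{k+1}$. Because $K_k$ preserves $\pi_{\theta_{t_k}}$,
\[
\pi_{\theta_t}K_0\cdots K_{n-1}-\pi_{\theta_{t+1}}=\sum_{k=1}^n\big(\pi_{\theta_{t_{k-1}}}-\pi_{\theta_{t_k}}\big)K_k\cdots K_{n-1}.
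\]
By Lem.~\ref{lem:post} and~\eqref{eq:speed}, each summand has norm at most $Lce^{-\lambda t}/n$.

To let $n\to\infty$, solve~\eqref{eq:sde} along $\theta^n$ and along $\theta$ with the same noise and the same starting point, drawn from $\pi_{\theta_t}$ at time $t$. Call the solutions $Y^n$ and $Y$. The noise cancels in their difference and, by concavity in $x$,
\[
\frac12\frac{d}{ds}\norm{Y^n_s-Y_s}^2\leq\iprod{Y^n_s-Y_s}{\nabla_x\ell(\theta^n_s,Y_s)-\nabla_x\ell(\theta_s,Y_s)}.
\]
It follows that
\[
\norm{Y^n_{t+1}-Y_{t+1}}\leq\int_t^{t+1}\norm{\nabla_x\ell(\theta^n_s,Y_s)-\nabla_x\ell(\theta_s,Y_s)}ds,
\]
which tends to zero almost surely because $\nabla_x\ell$ is uniformly continuous on compact sets. So, $\pi_{\theta_t}K_0\cdots K_{n-1}$ converges weakly to $\pi_{\theta_t}P_t$. The total variation norm is lower semicontinuous under weak convergence, and~\eqref{eq:track} follows.
\end{proof}

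\section{DISCUSSION}\label{sec:discussion}

Contraction settles the theorem's claims about the parameter in a few lines. The remaining work is to pass to $L^1$ without losing any of the rate. A direct comparison of~\eqref{eq:sde} with the diffusion at $\theta_*$ would require a bound on $\nabla_x\ell(\theta_t,\cdot)-\nabla_x\ell(\theta_*,\cdot)$, which concavity does not provide. We instead follow the moving posterior $\pi_{\theta_t}$. This requires only a bound on the parameter's speed, and the computation~\eqref{eq:twospeed} that gives the contraction also gives that bound.

\textbf{Limitations.} Like the original theorem, ours concerns a given solution and does not assert that one exists; see \citet[Prop.~6]{Caprio2025} for existence when $\nabla\ell$ is Lipschitz. The constant $C'$ is explicit, but it depends on $D_x$ and, through $M$, on the model. Lastly, the entropy-based approach has advantages that ours lacks: it bounds the free energy itself, and it extends to non-concave models satisfying the extended logarithmic Sobolev inequality.

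\appendix

\section{ON THE DEFINITION OF A SOLUTION}\label{app:scope}

Sec.~\ref{sec:proof} does not use this appendix. Here we check that our definition of a solution loses nothing relative to \citet{Kuntz2023}. Fix a smooth, concave, nondecreasing function $\varphi$ on $[0,\infty)$ that equals the identity on $[0,1]$ and is constant on $[2,\infty)$. Set $\psi_n(x):=n\varphi(\norm{x}^2/n)$ and $w_n(x):=\varphi'(\norm{x}^2/n)$. Then $0\leq\psi_n\leq\norm{x}^2$, $0\leq w_n\uparrow1$, $\nabla\psi_n=2w_nx$, and
\begin{equation}\label{eq:cutoff}
\Delta\psi_n+\iprod{\nabla_x\ell}{\nabla\psi_n}\leq2w_n\,[D_x+\iprod{x}{\nabla_x\ell}].
\end{equation}

\paragraph{Weak solutions of the PDE.}
Let $\theta_t$ be continuous, and let $(q_t)_{t\leq T}$ be a weakly continuous curve of probability measures that solves the PDE in~\eqref{eq:flow} in the sense of distributions, with $\int\norm{x}^2dq_0<\infty$. Testing against $\psi_n$, applying (\ref{eq:key},\ref{eq:cutoff}), and letting $n\to\infty$ gives
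\[
\int_0^T\int\norm{\nabla_x\ell(\theta_t,x)}q_t(dx)dt<\infty.
\]
The superposition principle \citep[Thrm.~2.5]{Trevisan2016} states that any such curve with this integrability is the curve of marginal laws of a weak solution to~\eqref{eq:sde}. Hence, the PDE and SDE formulations agree.

\paragraph{Initial conditions.}
The original statement is silent about $q_0$, but its proof yields a constant proportional to $\sqrt{I_0}$, where $I_0$ is the initial rate of free energy dissipation. It therefore needs $I_0<\infty$ and, in particular,
\[
J:=\int\norm{\nabla_x\log(\pi_{\theta_0}/q_0)}^2dq_0\leq I_0<\infty.
\]
This implies our moment condition. Indeed, let $m_n:=\int w_n\norm{x}^2dq_0$ and $b:=\norm{\nabla_x\ell(\theta_0,0)}$, and integrate~\eqref{eq:cutoff} against $q_0$ with $\theta=\theta_0$. After an integration by parts, the left-hand side is at least $-2\sqrt{Jm_n}$. On the right-hand side, $\iprod{x}{\nabla_x\ell}\leq b\norm{x}-\lambda\norm{x}^2$. Thus, $\lambda m_n\leq D_x+(b+\sqrt J)\sqrt{m_n}$. So, $m_n$ is bounded and $q_0$ has a finite second moment.

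Some condition on $q_0$'s tails is necessary. Take $\ell(\theta,x)=-(\theta^2+x^2)/2$ on $\R^2$, so that $\lambda=1$ and $X_t$ equals $e^{-t}X_0$ plus an independent centred Gaussian. If $\Prob(X_0>r)=r^{-1/2}$ for $r\geq1$, then $q_t$ gives $(t,\infty)$ mass at least $(te^t)^{-1/2}/2$ for $t\geq1$, while $\pi_{\theta_*}$ gives it mass at most $e^{-t^2/2}$. The $L^1$ distance is then not $\mathcal{O}(e^{-t})$.

\end{document}
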